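# The Most and the Least Homogeneous Effect Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding and VanderWeele measured the homogeneity of an effect measure for a binary outcome by the volume of the set of outcome probabilities at which it is constant across strata. With two strata, they obtained 1.33, 1.76 and, numerically, 2.47 for the risk difference, risk ratio and odds ratio. We study this criterion over all monotone effect measures that are smooth away from the null, with any number of strata. Among collapsible measures, the risk difference is the unique minimizer, and the risk ratio is one of exactly four maximizers. Every measure that is variation independent of the risk in each arm has a larger volume than every collapsible measure. In that second class, however, the odds ratio is near the bottom. With two strata, the minimum is $\frac43\Gamma(\frac18)^2\Gamma(\frac38)^2/\Gamma(\frac14)^4=2.461\ldots$, attained only on a lemniscatic scale, and the supremum is 4. No most homogeneous measure exists. The two classes remain separated if volume is replaced by the large sample Jeffreys measure of the trimmed acceptance region of Cochran's test, for strata of any relative sizes with equal arms.

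## 1 Introduction

An effect measure that varies little across populations is a natural choice for pooling and transporting results. Surveys of meta-analyses find that homogeneity is rejected more often for the risk difference than for ratio measures (Engels et al. 2000; Deeks 2002), although unequal power may be responsible (Poole et al. 2015). Ding and VanderWeele (2015) therefore proposed a geometric comparison. They computed the volumes of the homogeneity spaces of three measures with two strata, and ranked the odds ratio first, the risk ratio second and the risk difference last. Wang (2022) argued that this ranking reflects variation independence, in the sense discussed by Richardson et al. (2017), and that it depends on the coordinates. Wang also stressed that generalization calls for collapsibility, which holds exactly when the contours of the measure are straight (Kenah 2025).

The question behind this debate is which scale is the most homogeneous. Three examples cannot settle it, because both the collapsible and the variation independent measures form infinite dimensional families. We optimize over these families and obtain three kinds of results.

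First, for every number of strata we find all the most and least homogeneous collapsible measures. No collapsible measure improves on the risk ratio, and none is worse than the risk difference.

Second, with two strata we find the sharp bounds for measures that are variation independent of the risk in each arm. Their homogeneity spaces share one boundary, so the lower bound is a Plateau problem, which has an explicit solution. Variation independence alone forces a volume of 2.461, nearly all of the value 2.47 reported for the odds ratio. With any number of strata, the volume for the odds ratio is within a factor of five of the infimum of its class. In contrast, the ratio of the supremum to that volume grows quadratically in the number of strata.

Third, the two classes never overlap in volume. This separation also holds in the Fisher information metric with equal arms, which does not depend on coordinates. With enough strata, it holds after any given smooth change of the probability scale.

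Section 2 gives the definitions. Sections 3 and 4 treat the two classes, Section 5 turns to other coordinates and to tests, and Section 6 discusses the implications. All proofs are in the Appendix.

## 2 Notation, Definitions, and Main Conclusion

Let $E$ be a binary treatment, $Y$ a binary outcome, and $G$ a covariate with $K\ge2$ levels. Write $p_{ge}=\mathrm P(Y=1\mid G=g,E=e)$ for $g=1,\dots,K$ and $e=0,1$.

An *effect measure* is a continuous function $m(p_0,p_1)$ on $(0,1)^2$ that is constant on the null line $p_0=p_1$, and is continuously differentiable off that line with $\partial m/\partial p_0<0<\partial m/\partial p_1$. Its level sets are its *contours*, and we identify measures with the same contours. Examples are the risk difference $\mathrm{RD}=p_1-p_0$, the risk ratio $\mathrm{RR}=p_1/p_0$, the survival ratio $\mathrm{SR}=(1-p_0)/(1-p_1)$, and the odds ratio $\mathrm{OR}=\mathrm{RR}\times\mathrm{SR}$. The *homogeneity space* is
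$$
S_K(m)=\{(p_{ge})\in(0,1)^{2K}: m(p_{10},p_{11})=\cdots=m(p_{K0},p_{K1})\},
$$
and $V_K(m)$ is its $(K+1)$-dimensional volume. Throughout, "more homogeneous" means "of larger volume".

We call $m$ *collapsible* if its contours are convex. An effect shared by all strata is then also the effect in every mixture of them.

We call $m$ *variation independent* if the equations $m(p,\cdot)=\theta$ and $m(\cdot,p)=\theta$ are both solvable for every value $\theta$ of $m$ and every $p\in(0,1)$. This class includes $h(p_1)-h(p_0)$ for any increasing diffeomorphism $h:(0,1)\to\mathbb R$, such as the logit, probit and complementary log-log links. It also includes measures that come from no link.

With two strata, our conclusion is
$$
\underbrace{\tfrac43\le V_2(m)\le1.756\ldots}_{\text{collapsible}}
\qquad\qquad
\underbrace{2.461\ldots\le V_2(m)<4}_{\text{variation independent}},
$$
and all four constants are best possible.

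## 3 Volumes for Collapsible Measures

Let $\mu_K$ be the mean Euclidean norm of a uniform point in $(0,1)^K$. For $K=2$, let $F_e(m)$ be the volume of the domain obtained from $S_2(m)$ by dropping the coordinate $p_{2e}$.

**Theorem 1.** *For every $K\ge2$ and every collapsible $m$,*
$$
\frac{\sqrt K\,2^{(K+1)/2}}{K+1}\le V_K(m)\le2\mu_K\int_0^1(1+u^2)^{(K-1)/2}\,du .
$$
*The lower bound is attained only by the risk difference. The upper bound is attained exactly when, on each side of the null line, $m$ has the contours of either the risk ratio or the survival ratio. Moreover, $2/3\le\{F_0(m)+F_1(m)\}/2\le3/4$.*

For $K=2$, the volume bounds are $4/3$ and $\{\sqrt2+\log(1+\sqrt2)\}^2/3$. Thus the volumes and domains that Ding and VanderWeele found for two particular measures are the extremes of the whole class.

One of the four maximizers uses RR for protective effects and SR for harmful ones. This is the switch relative risk (van der Laan et al. 2007), advocated on other grounds by Huitfeldt et al. (2021). It is variation independent of $p_0$ but not of $p_1$, which is why our definition involves both arms.

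## 4 Volumes for Variation Independent Measures

Define the distribution function
$$
\Lambda(t)=c\int_{-\infty}^t\frac{du}{\sqrt{\cosh u}},\qquad c=\frac{\sqrt{2\pi}}{\Gamma(1/4)^2}.
$$
This is an elliptic integral of lemniscatic type, and we call $m_*=\Lambda^{-1}(p_1)-\Lambda^{-1}(p_0)$ the *lemniscatic measure*.

**Theorem 2.** *Every variation independent $m$ satisfies*
$$
V_2(m)\ge V_*:=\frac43\,\frac{\Gamma(1/8)^2\,\Gamma(3/8)^2}{\Gamma(1/4)^4}=2.4610\ldots,
$$
*with equality only for the lemniscatic measure.*

The space $S_2(m_*)$ has zero mean curvature. We claim no novelty for this fact: the space is a nonsingular real form of the hypersurface studied by Tkachev (2026), which has $\sinh$ in place of $\cosh$. See Hoppe (2019) for such separable hypersurfaces. We combine this fact with the classical calibration of minimal graphs (Morgan 2016), and then evaluate the volume.

The numerical value 2.47 for the odds ratio exceeds $V_*$ by less than one percent. The next theorem, which does not use that value, locates the odds ratio for every $K$.

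**Theorem 3.** *Let $K\ge2$.*

*(a) Every variation independent $m$ satisfies*
$$
V_K(m)\ge\max\left\{\sqrt K\,2^{(K-3)/2}V_*,\ \frac{2(2^K-1)}{K+1}\right\}.
$$

*(b) The odds ratio satisfies $V_K(\mathrm{OR})<2^{K+3}/(K+1)$.*

*(c) Every effect measure satisfies $V_K(m)<K2^{K-1}$, and variation independent measures come arbitrarily close to this bound. Hence no effect measure maximizes $V_K$.*

It follows that $V_K(\mathrm{OR})$ is less than five times the infimum of its class, while the supremum exceeds $V_K(\mathrm{OR})$ by a factor of more than $K(K+1)/16$.

Because $\mu_K\le\sqrt{K/3}$, Theorem 1 bounds every collapsible volume by $\sqrt K\,2^{(K-3)/2}\times4/\sqrt3$. As $4/\sqrt3<2.31<V_*$, comparison with the two bounds in Theorem 3(a) gives the following result.

**Corollary 1.** *If $m$ is collapsible and $m'$ is variation independent, then for every $K\ge2$,*
$$
V_K(m')/V_K(m)>\max\{1,\ 2^{K/2}K^{-3/2}\}.
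$$

## 5 Comparison Based on Other Coordinates and on Statistical Inference

Let $H$ be an increasing $C^1$ diffeomorphism of $(0,1)$, and define $m^H$ by $m^H\{H(p_0),H(p_1)\}=m(p_0,p_1)$. Then $V_K(m^H)$ is the volume of $S_K(m)$ in the coordinates $H(p_{ge})$, in which independent priors with distribution function $H$ become uniform. This change preserves variation independence, so the lower bounds of Section 4 hold for every $H$. It does not preserve straight contours.

**Theorem 4.** *For every $H$ there is $L_H<2$ such that $V_K(m^H)\le KL_H^{K-1}$ for all collapsible $m$ and all $K\ge2$. Consequently, for $K$ above a threshold depending only on $H$, every variation independent measure has a larger volume in these coordinates than every collapsible measure. No single threshold works for all $H$.*

Sampling variability singles out one scale, $J(p)=(2/\pi)\arcsin\sqrt p$. It makes the Fisher information constant and the Jeffreys prior uniform. On this scale no threshold is needed.

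Suppose that each arm of stratum $g$ has size $na_g$, where $a_g>0$ and $\sum_ga_g=1$. Cochran's Wald-type statistic is
$$
Q=\min_\theta\sum_{g=1}^K\frac{\{m(\hat p_{g0},\hat p_{g1})-\theta\}^2}{\hat\sigma_g^2},\qquad
\hat\sigma_g^2=\frac1{na_g}\sum_{e=0,1}\Big(\frac{\partial m}{\partial p_e}\Big)^2\hat p_{ge}(1-\hat p_{ge}),
$$
with derivatives evaluated at $(\hat p_{g0},\hat p_{g1})$. Fix a critical value $C>0$. Like Ding and VanderWeele, we regard the acceptance region $R_n=\{Q\le C\}$ as a subset of the continuous cube.

To avoid points where the delta method may fail, let $D_\epsilon$ be the set on which all $\hat p_{ge}\in[\epsilon,1-\epsilon]$ and all $|\hat p_{g1}-\hat p_{g0}|\ge\epsilon$. With $\Pi$ the product of $2K$ Beta$(1/2,1/2)$ laws, define the *acceptance coefficient*
$$
\mathcal A(m)=\lim_{\epsilon\to0}\lim_{n\to\infty}n^{(K-1)/2}\,\Pi(R_n\cap D_\epsilon).
$$

**Theorem 5.** *For every $K\ge2$, all positive fractions $a_1,\dots,a_K$ and every $C>0$, the limit $\mathcal A(m)$ exists and is finite for every effect measure, and*
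$$
\sup_{m\ \mathrm{collapsible}}\mathcal A(m)<\inf_{m\ \mathrm{variation\ independent}}\mathcal A(m).
$$
*For strata of equal size, $\mathcal A(m)$ is a constant multiple of $V_K(m^J)$.*

The Jeffreys weighting matters. If $\Pi$ is replaced by Lebesgue measure, as in Table 1 of Ding and VanderWeele, then some variation independent measures have coefficients arbitrarily close to that of the risk difference. We show this at the end of Section A.7.

## 6 Discussion

The ranking $\mathrm{RD}<\mathrm{RR}<\mathrm{OR}$ holds for every number of strata, but its two steps mean different things. The first spans the entire collapsible class. An analyst who requires collapsibility and accepts the volume criterion should therefore use one of the four ratio measures in Theorem 1. The second step would hold for any variation independent measure, so it gives no specific support to the odds ratio. This makes the objection of Wang (2022) quantitative, while Theorem 5 shows that the step persists under a criterion free of coordinates.

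A large volume shows that a model of homogeneity is flexible. Whether real populations follow that model remains an empirical question. Some mathematical questions also remain. We have not found the exact infimum over variation independent measures for $K\ge3$. Theorem 4 does not cover coordinates that mix the two arms, such as Wang's, and Theorem 5 does not cover unequal arms within a stratum.

## References

Andrews, G. E., Askey, R., and Roy, R. (1999). *Special Functions*. Cambridge University Press.

Deeks, J. J. (2002). Issues in the selection of a summary statistic for meta-analysis of clinical trials with binary outcomes. *Statistics in Medicine*, 21:1575–1600.

Ding, P. and VanderWeele, T. J. (2015). The differential geometry of homogeneity spaces across effect scales. arXiv:1510.08534.

Dowty, J. G. (2014). Volumes of logistic regression models with applications to model selection. arXiv:1408.0881.

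Engels, E. A., Schmid, C. H., Terrin, N., Olkin, I., and Lau, J. (2000). Heterogeneity and statistical significance in meta-analysis: an empirical study of 125 meta-analyses. *Statistics in Medicine*, 19:1707–1728.

Hoppe, J. (2019). Lectures on minimal surfaces. arXiv:1903.12062.

Huitfeldt, A., et al. (2021). Shall we count the living or the dead? arXiv:2106.06316.

Kenah, E. (2025). Rothman diagrams: the geometry of association measure modification and collapsibility. arXiv:2506.23927.

Morgan, F. (2016). *Geometric Measure Theory: A Beginner's Guide*, 5th edition. Academic Press.

Poole, C., Shrier, I., and VanderWeele, T. J. (2015). Is the risk difference really a more heterogeneous measure? *Epidemiology*, 26:714–718.

Richardson, T. S., Robins, J. M., and Wang, L. (2017). On modeling and estimation for the relative risk and risk difference. *Journal of the American Statistical Association*, 112:1121–1130.

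Tkachev, V. G. (2026). A periodic minimal hypersurface in Euclidean 4-space with Clifford cone singularities. arXiv:2610.37453.

van der Laan, M. J., Hubbard, A., and Jewell, N. P. (2007). Estimation of treatment effects in randomized trials with non-compliance and a dichotomous outcome. *Journal of the Royal Statistical Society, Series B*, 69:463–482.

Wang, L. (2022). On the homogeneity of measures for binary associations. arXiv:2210.05179.

# Appendix

## A.1 A Lemma

Let $\gamma_\theta=\{m=\theta\}$, with arc length element $ds$. Let $L(z)$ be the length of the contour through $z$, and let $v=1/|\nabla m|$ off the null line. The planar area element is $dz=v\,ds\,d\theta$. For a probability vector $a$, define
$$
\Psi(m,a)=\int\!\!\int_{\gamma_\theta^K}\Big\{\sum_ga_gv(z_g)^2\Big\}^{1/2}ds_1\cdots ds_K\,d\theta,
\qquad M(m)=\int_{(0,1)^2}L(z)^{K-1}dz .
$$

**Lemma A.1.** *With $\bar a=(1/K,\dots,1/K)$, we have $V_K(m)=\sqrt K\,\Psi(m,\bar a)$. The function $\Psi(m,\cdot)$ is concave and symmetric, and*
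$$
M(m)\le\Psi(m,a)\le M(m)\sum_g\sqrt{a_g}.
$$
*In particular, $V_K(m)\le KM(m)<K2^{K-1}$.*

*Proof.* The null contour contributes a set of dimension $K$, which is negligible. Elsewhere, parameterize $S_K(m)$ by $\theta$ and by the positions of $z_1,\dots,z_K$ along $\gamma_\theta$. The $K$ tangent vectors along the contours are mutually orthogonal. The component of the $\theta$-derivative orthogonal to them has length $\{\sum_gv(z_g)^2\}^{1/2}$. This gives the formula for $V_K$.

Concavity holds for the integrand, and symmetry follows by permuting the $z_g$. The integrand lies between $\sum a_gv(z_g)$ and $\sum\sqrt{a_g}\,v(z_g)$, and each $v(z_g)$ integrates to $M(m)$. Finally, a contour is a graph with positive finite slope. It is therefore shorter than the sum of its two projections, so $L<2$. ∎

The last bound counts coordinate projections. Dowty (2014) gave a bound of this kind for logistic regression.

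Exchanging the arms exchanges the two sides of the null line, so we often treat only the side $p_1<p_0$. There we use $(x,y)=(1-p_0,p_1)$, which ranges over $\Delta=\{x,y>0,\ x+y<1\}$. The measure increases in both $x$ and $y$.

## A.2 Bounding the Collapsible Volumes

*Proof of Theorem 1.* A contour in $\Delta$ is convex with empty interior, so it lies on a line. It is open in that line by the implicit function theorem, and closed in the open square. It is therefore a full chord of the square. It avoids the null line, so it has the form
$$
(x,y)=(A(1-t),\,Bt),\qquad0<t<1,\quad A,B\in(0,1].
$$
The intercepts are $C^1$ in $\theta$, because two points of the chord with fixed abscissas are. They are nondecreasing, because the triangles $\{m<\theta\}$ are nested.

The Jacobian of $(\theta,t)\mapsto(x,y)$ is $A'B(1-t)+AB't=vL>0$. Taking $t=1/2$ shows that $P=AB$ has a positive derivative. Since $P/2$ is the area of $\{m<\theta\}$, the range of $P$ is $(0,1)$. Use $P$ as the parameter, and put $\lambda=B\,dA/dP\in[0,1]$, so that $A\,dB/dP=1-\lambda$. By Lemma A.1, this side of the null line contributes
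$$
\int_0^1(A^2+B^2)^{(K-1)/2}\,\phi(\lambda)\,dP,\qquad
\phi(\lambda)=\int_{(0,1)^K}\Big[\sum_g\{\lambda(1-t_g)+(1-\lambda)t_g\}^2\Big]^{1/2}dt .
$$
The function $\phi$ is convex, and $\phi(\lambda)=\phi(1-\lambda)$. Hence
$$
\sqrt K/2=\phi(1/2)\le\phi(\lambda)\le\phi(0)=\mu_K .
$$
The inequalities $(A-B)^2\ge0$ and $(1-A^2)(1-B^2)\ge0$ give
$$
2P\le A^2+B^2\le1+P^2 .
$$
Integrating and adding the two sides proves both bounds.

Equality in the lower bound forces $A\equiv B$. This is the risk difference, for which $\lambda=1/2$ and equality does hold. Equality in the upper bound forces $\max(A,B)\equiv1$. By monotonicity, either $A\equiv1$ or $B\equiv1$. These are the contours of RR and SR, for which $\lambda\in\{0,1\}$ and equality again holds.

Given a point in the first stratum, the two risks in the second stratum range over intervals of lengths $A$ and $B$. Each side therefore contributes $\int_0^1(A+B)\,dP/4$ to $(F_0+F_1)/2$. The last claim follows from $2\sqrt P\le A+B\le1+P$. ∎

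## A.3 Minimality of the Lemniscatic Measure

This section and the next prove Theorem 2. Use the isometric coordinates
$$
(y_1,y_2,y_3,y_4)=(p_{11}-\tfrac12,\ \tfrac12-p_{10},\ \tfrac12-p_{21},\ p_{20}-\tfrac12).
$$
The difference $m(p_{10},p_{11})-m(p_{20},p_{21})$ is strictly increasing in each $y_i$. If $m$ is variation independent, then $S_2(m)$ is a continuous graph $y_4=w(y)$ over all $y=(y_1,y_2,y_3)\in(-\frac12,\frac12)^3$. The function $w$ is $C^1$ off the plane $y_1+y_2=0$.

On each line parallel to an axis, $w$ is a decreasing bijection of $(-\frac12,\frac12)$. Therefore, with the other coordinates fixed,
$$
w\to\mp\tfrac12\quad\text{as }y_i\to\pm\tfrac12. \tag{A.1}
$$
These boundary values do not depend on $m$. On almost every such line, $w$ is also absolutely continuous, being continuous, monotone, and $C^1$ except at one point at most.

The graph $w_*$ of $m_*$ is the zero set of $\Phi=\sum_{i=1}^4t_i$, where $t_i=\Lambda^{-1}(\frac12+y_i)$. Its derivatives satisfy $\Phi_i^2=c^{-2}\cosh t_i$ and $\Phi_{ii}=\frac12c^{-2}\sinh t_i$. The mean curvature is proportional to
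$$
\sum_{i\ne j}\Phi_i^2\Phi_{jj}=\frac1{2c^4}\sum_{i<j}\sinh(t_i+t_j).
$$
This vanishes when $\sum t_i=0$, because complementary pairs cancel. So with $W=(1+|\nabla w_*|^2)^{1/2}$ and $N=\nabla w_*/W$, we have $\operatorname{div}N=0$ and $|N|<1$.

By strict convexity,
$$
(1+|\nabla w|^2)^{1/2}-W-N\cdot\nabla(w-w_*)\ge0, \tag{A.2}
$$
with equality only where $\nabla w=\nabla w_*$. Integrate over $[-r,r]^3$ with $r<1/2$. Integration by parts along coordinate lines turns the last term into the flux of $(w-w_*)N$ through the boundary. This flux tends to zero as $r\to1/2$, by (A.1) and bounded convergence.

Thus $V_2(m)-V_2(m_*)$ is the integral of the left side of (A.2), and is nonnegative. If it is zero, then $\nabla w=\nabla w_*$ almost everywhere, and (A.1) gives $w=w_*$. The homogeneity spaces then coincide, and so do the contours.

## A.4 Computing $V_*$

**Reduction to the boundary.** Write $w=w_*$ and $w_j=\partial w/\partial y_j=-(\cosh t_j/\cosh t_4)^{1/2}$. Since $\operatorname{div}N=0$, differentiation shows that
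$$
X=Wy+(w-y\cdot\nabla w)N\quad\text{satisfies}\quad\operatorname{div}X=3W .
$$
The field $X/W$ is the coordinate expression of the tangential part of the position vector in $\mathbb R^4$. Fluxes of $X$ are therefore invariant under the linear isometries that preserve the hypersurface. These include all permutations of $(y_1,\dots,y_4)$ and the simultaneous change of sign.

Apply the divergence theorem on $\{\max_{i\le4}|t_i|\le T\}$, which is an octahedron in the $t$ coordinates. Its boundary consists of 24 symmetric copies of the piece
$$
t_1=T,\qquad-T\le t_4\le\min(t_2,t_3).
$$
Put $s=t_2+t_3$, so that $t_4=-T-s$. As $T\to\infty$, the range of $(t_2,t_3)$ on this piece increases to the half-plane $s\le0$. The flux density with respect to $dy_2\,dy_3$ is
$$
X_1=\frac{y_1(1+w_2^2+w_3^2)+w_1(w-y_2w_2-y_3w_3)}{W}.
$$
On the piece, $t_4\le t_2$ and $t_2+t_4=-T-t_3\le0$, so $|t_2|\le|t_4|$. Likewise $|t_3|\le|t_4|$. Hence $|w_2|,|w_3|\le1$ and $|X_1|\le3$.

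For fixed $(t_2,t_3)$, we have $y_1\to\frac12$, $w\to-\frac12$, $w_2,w_3\to0$ and $w_1\to-e^{-s/2}$. It follows that $X_1\to\frac12\{1+\operatorname{sech}(s/2)\}^{1/2}$. Bounded convergence and symmetry in $s$ give
$$
V_2(m_*)=2\,\mathrm E\Big\{1+\operatorname{sech}\frac{T_2+T_3}2\Big\}^{1/2}, \tag{A.3}
$$
where $T_2$ and $T_3$ are independent with distribution function $\Lambda$.

**Evaluation.** Let $\mathbf K(k)$ be the complete elliptic integral of the first kind with modulus $k$, and let $k'=\sqrt{1-k^2}$. With $k=\operatorname{sech}(s/2)$, the density of $T_2+T_3$ at $s$ is
$$
c^2\int_{\mathbb R}\frac{du}{\{\cosh^2(s/2)+\sinh^2u\}^{1/2}}=2c^2k\,\mathbf K(k').
$$
So $k$ has density $8c^2\mathbf K(k')/k'$ on $(0,1)$, and (A.3) becomes
$$
V_2(m_*)=16c^2I_-,\qquad I_\pm=\int_0^1\frac{\mathbf K(k')}{\sqrt{1\pm k}}\,dk .
$$
Because $\sqrt{1+k}-\sqrt{1-k}=\sqrt{2(1-k')}$, the substitution $x=k'$ yields
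$$
I_--I_+=\sqrt2\int_0^1\frac{\mathbf K(x)}{\sqrt{1+x}}\,dx .
$$
The substitution $k=(1-x)/(1+x)$ and Landen's identity $\mathbf K\{2\sqrt x/(1+x)\}=(1+x)\mathbf K(x)$ turn $I_+$ into the same expression. Hence $I_-=2I_+$.

Next, $(4/\pi^2)\mathbf K(k')$ is the density of $\cos U_1\cos U_2$ for independent uniform angles on $(0,\pi/2)$. In terms of rising factorials, this gives $\int_0^1k^{2j}\mathbf K(k')\,dk=(\pi^2/4)\{(\frac12)_j/j!\}^2$. Integrate the even part of the binomial series of $(1-k)^{-1/2}$ term by term:
$$
\frac34I_-=\frac{I_-+I_+}2=\frac{\pi^2}4\sum_{j\ge0}\frac{(\frac14)_j(\frac34)_j(\frac12)_j}{j!^3}
=\frac{\pi^2}4\,{}_2F_1(\tfrac18,\tfrac38;1;1)^2 .
$$
The last step is Clausen's formula,
$$
{}_2F_1(a,b;a+b+\tfrac12;z)^2={}_3F_2(2a,2b,a+b;2a+2b,a+b+\tfrac12;z).
$$
Gauss's summation gives ${}_2F_1(\frac18,\frac38;1;1)=\sqrt\pi/\{\Gamma(\frac78)\Gamma(\frac58)\}$; see Andrews et al. (1999) for these classical identities. By the reflection formula, $I_-=\Gamma(\frac18)^2\Gamma(\frac38)^2/(24\pi)$. Multiplying by $16c^2=32\pi/\Gamma(\frac14)^4$ completes the proof of Theorem 2. ∎

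## A.5 Bounding the Volumes with $K$ Strata

*Proof of Theorem 3(a).* Every contour joins two opposite corners of the square, so $L\ge\sqrt2$. By concavity and symmetry,
$$
\Psi(m,\bar a)\ge\Psi\{m,(\tfrac12,\tfrac12,0,\dots,0)\}\ge(\sqrt2)^{K-2}\,\frac{V_2(m)}{\sqrt2}\ge2^{(K-3)/2}V_* . \tag{A.4}
$$
This is the first bound.

For the second, put $r(z)=\max(x,y)$ on $\Delta$. The contour through $z$ decreases from $(0,1)$ to $(1,0)$. Its parts with $x>r(z)$ and with $y>r(z)$ are disjoint, and each has length at least $1-r(z)$.

The $K$ sets $\{r(z_g)<r(z_j)\text{ for all }j\ne g\}$ are disjoint. On the $g$th set, bound $\{\sum_jv(z_j)^2\}^{1/2}$ below by $v(z_g)$ and integrate out the other points. Counting both sides of the null line,
$$
V_K(m)\ge2K\int_\Delta\{2-2r(z)\}^{K-1}dz
=K2^{K+1}\int_0^1\min(r,1-r)(1-r)^{K-1}dr=\frac{2(2^K-1)}{K+1}.\qquad∎
$$

*Proof of Theorem 3(b).* In $\Delta$, the contours are $\operatorname{logit}x+\operatorname{logit}y=\theta=2\operatorname{logit}q$, with $0<q<1/2$. Each is a convex curve with tangent $x+y=2q$ at $(q,q)$. It is therefore no longer than the broken line through $(0,1)$, $(0,2q)$, $(2q,0)$ and $(1,0)$. That is, $L\le2(1-bq)$ with $b=2-\sqrt2$.

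Put $f(x)=x(1-x)$ and $\tau=\operatorname{logit}y$. Then $v\,ds=f(x)f(y)\,d\tau$ and $v\le f(y)$. Log-concavity of the logistic density gives $f(x)f(y)\le f(q)^2$. By the symmetry between $x$ and $y$,
$$
\int_{\gamma_\theta}v^2ds\le2f(q)^2\int_{y\le q}f(y)\,d\tau=2qf(q)^2 .
$$
Apply the Cauchy–Schwarz inequality on $\gamma_\theta^K$, and use $d\theta=2\,dq/f(q)$:
$$
\begin{aligned}
V_K(\mathrm{OR})&\le2\sqrt K\int_{-\infty}^0L^{K-1/2}\Big(\int_{\gamma_\theta}v^2ds\Big)^{1/2}d\theta\\
&\le2^{K+2}\sqrt K\int_0^{1/2}(1-bq)^{K-1/2}\sqrt q\,dq
\le2^{K+1}\sqrt{\pi K}\,b^{-3/2}\,\frac{\Gamma(K+\frac12)}{\Gamma(K+2)} .
\end{aligned}
$$
The claim follows from $\Gamma(K+\frac12)\le\Gamma(K+1)/\sqrt K$ and $2\sqrt\pi\,b^{-3/2}<8$. ∎

*Proof of Theorem 3(c).* The strict bound is in Lemma A.1. To approach it, let $U$ be the union of the intervals $(2^j-\frac15,2^j+\frac15)$ for $j=1,\dots,\nu$. Choose a smooth positive density on $\mathbb R$ that gives mass at least $(1-1/\nu)/\nu$ to each interval. Let $h$ be its quantile function, and take $m=h(p_1)-h(p_0)$.

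There are $K2^{K-1}$ sets $\mathcal B$ consisting of both cells of one stratum and one cell of every other stratum. Let $S^{\mathcal B}$ be the part of $S_K(m)$ on which $h(p_{ge})\in U$ exactly for the cells in $\mathcal B$. These parts are disjoint.

Draw the $K+1$ probabilities in $\mathcal B$ independently and uniformly, and complete them to a point of $S_K(m)$. With probability tending to one as $\nu\to\infty$, their $h$-values fall in distinct intervals of $U$. Each remaining $h$-value is then within $3/5$ of an integer $2^i+2^j-2^l$ with $i,j,l$ distinct. By uniqueness of binary expansions, this integer is not a power of two, so the value lies outside $U$.

The projection of $S^{\mathcal B}$ on the coordinates in $\mathcal B$ thus has volume tending to one. Projections do not increase volume, so $V_K(m)\to K2^{K-1}$. ∎

## A.6 Changing the Coordinates

*Proof of Theorem 4.* Let $L_H$ be the supremum of the lengths, in the new coordinates, of all chords described in Section A.2. By Lemma A.1, the stated bound holds, and we must show that $L_H<2$.

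Suppose that the lengths of a sequence of chords tend to 2. Their projections have lengths $1-H(1-A)$ and $H(B)$, so $A,B\to1$. The portions with $p_0\in[\frac13,\frac23]$ then converge in $C^1$ to a portion of the null line. On those portions, the sum of the projections exceeds the length by an amount tending to $(2-\sqrt2)\{H(\frac23)-H(\frac13)\}>0$. This is a contradiction. The separation for large $K$ now follows from Theorem 3(a).

For the last claim, fix $K$. Let $H$ have a smooth positive density on $(0,1)$, concentrated as in the proof of Theorem 3(c) on an affine copy of $U$ inside $(\frac13,\frac23)$. Any combination $p+p'-p''$ of points in this interval lies in $(0,1)$. The same proof therefore gives $V_K(\mathrm{RD}^H)\to K2^{K-1}$ as $\nu\to\infty$. However, the variation independent measure $\mathrm{OR}\{H(p_0),H(p_1)\}$ has the fixed volume $V_K(\mathrm{OR})<K2^{K-1}$ in these coordinates. ∎

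## A.7 Bounding the Acceptance Coefficients

*Proof of Theorem 5.* Work in the coordinates $J(\hat p_{ge})$, where $\Pi$ is Lebesgue measure. The quantities $v$, $L$, $M$ and $\Psi$ now refer to $m^J$.

**The limit.** Since $J'(p)^2p(1-p)=\pi^{-2}$,
$$
Q=\pi^2n\min_\theta\sum_gb_g(\theta_g-\theta)^2,\qquad\theta_g=m^J(z_g),\quad b_g=a_gv(z_g)^2 .
$$
Parameterize each $z_g$ by $\theta_g$ and its first coordinate. Substitute $\theta_g=\theta_1+\delta_g/\sqrt n$ for $g\ge2$. For fixed $b_g$, the quadratic form $Q/\pi^2$ in $(\delta_2,\dots,\delta_K)$ has determinant $\prod b_g/\sum b_g$.

On $D_\epsilon$, the $b_g$ and the Jacobians are continuous and bounded away from zero and infinity. In particular, $\delta$ is bounded on $R_n\cap D_\epsilon$. The boundary of the trimmed region in each stratum has area zero, so dominated convergence applies as $n\to\infty$. Integrate over the limiting ellipsoid in $\delta$, use $dz_g=v\,ds_g\,d\theta_g$, and let $\epsilon\to0$ by monotone convergence. This gives
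$$
\mathcal A(m)=\omega_{K-1}(C/\pi^2)^{(K-1)/2}\Big(\prod_ga_g\Big)^{-1/2}\Psi(m^J,a), \tag{A.5}
$$
where $\omega_{K-1}$ is the volume of the unit ball in $\mathbb R^{K-1}$. It remains to separate the values of $\Psi$.

**Collapsible measures.** Parameterize a chord by $x=A\cos^2\tau$ and $y=B\sin^2\tau$, for $0<\tau<\pi/2$. Write $A=\sin^2\alpha$ and $B=\sin^2\beta$ with $\alpha,\beta\in(0,\pi/2]$. Since $J(1-p)=1-J(p)$, the transformed chord is congruent to the curve $(2/\pi)(\xi,\eta)$, where $\xi=\arcsin\sqrt x$ and $\eta=\arcsin\sqrt y$. We have
$$
\xi'^2=1-\frac{1-A}{1-A\cos^2\tau},\qquad\eta'^2=1-\frac{1-B}{1-B\sin^2\tau}.
$$
Their averages over $\tau$ are $1-\cos\alpha$ and $1-\cos\beta$. Jensen's inequality gives $L^2\le2-\cos\alpha-\cos\beta$.

Moreover, $\xi'^2$ is nondecreasing and $\eta'^2$ is nonincreasing, so $\eta$ is a concave function of $\xi$. If $u$ is twice the area cut off by the transformed chord, it follows that $u\ge4\alpha\beta/\pi^2$.

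The function $1-\cos\alpha$ is convex in $\log\alpha$ on $(0,\pi/2]$. For a fixed product $\alpha\beta$, the bound on $L^2$ is thus largest when one angle equals $\pi/2$. Therefore
$$
L^2\le2-\cos(2\alpha\beta/\pi)\le2-\cos(\pi u/2).
$$
For a uniform point on either side of the null line, $u$ is uniform on $(0,1)$. Lemma A.1 now gives
$$
\Psi\le c_K\sum_g\sqrt{a_g},\qquad c_K=\int_0^1\{2-\cos(\pi u/2)\}^{(K-1)/2}du . \tag{A.6}
$$
Here $c_3=2-2/\pi<1.3634$ and $c_5=9/2-8/\pi<1.9536$. The Cauchy–Schwarz inequality gives $c_2\le\sqrt{c_3}<1.168$ and $c_4\le\sqrt{c_3c_5}<1.633$. Also, $c_{K+1}\le\sqrt2\,c_K$.

**Variation independent measures.** The contour through $z$ joins $(0,0)$ to $(1,1)$, so $L(z)\ge|z|+|z-(1,1)|$. The mean of the right side is $2\mu_2=\frac23\{\sqrt2+\log(1+\sqrt2)\}>1.53$. By Jensen's inequality, $\Psi\ge M\ge1.53^{K-1}$.

Let $d=\min_ga_g$. Then $a$ is a mixture of $\bar a$, with weight $Kd$, and another probability vector. Concavity and (A.4) give the further bound
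$$
\Psi\ge Kd\,2^{(K-3)/2}V_*+(1-Kd)\,1.53^{K-1}. \tag{A.7}
$$

**Comparison.**

- Let $K\ge4$. For $K=4,5,6$, the bound $\sqrt K\,c_K$ from (A.6) is below $3.27$, $4.37$ and $6.77$, whereas $1.53^{K-1}$ exceeds $3.58$, $5.47$ and $8.38$. Each further step multiplies $\sqrt K\,c_K$ by at most $\sqrt{7/3}<1.53$.
- Let $K=3$. If $d\le1/5$, then $\sum\sqrt{a_g}\le\sqrt d+\sqrt{2(1-d)}<1.713$, so (A.6) is below $2.336<1.53^2$. If $d\ge1/5$, then (A.7) exceeds $2.41$, while $\sqrt3\,c_3<2.37$.
- Let $K=2$. The tangent line at $d=1/4$ gives $\sqrt d+\sqrt{1-d}\le1.261+0.423d$. So (A.6) is below $1.473+0.495d$, while (A.7) is at least $1.53+0.42d$. The latter is larger for all $d\le1/2$.

None of these bounds depends on $m$, which proves the theorem. ∎

Finally, replace $\Pi$ by Lebesgue measure in $\hat p$. Formula (A.5) then holds with the weight $\prod_{g,e}\pi\sqrt{p_{ge}(1-p_{ge})}$ inserted in the integral $\Psi$. Take a smooth link from $(0,1)$ onto $\mathbb R$ that equals the identity on $[\rho,1-\rho]$. The resulting measure is variation independent, and its integral agrees with that of the risk difference inside $[\rho,1-\rho]^{2K}$. Outside that cube, the weight tends to zero uniformly as $\rho\to0$, while both unweighted integrals are at most $\sqrt K\,2^{K-1}$ by Lemma A.1. The difference between the two coefficients therefore tends to zero, as claimed in Section 5.
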